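\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}

\title{Rectified Flow in Hilbert Space Without Assuming Well-Posedness:\\ A Sharp Fisher Information Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

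\begin{abstract}
On a Hilbert space, a rectified flow is known to have the marginals of the process that induces it, provided that its ordinary differential equation is well posed. We replace this hypothesis by a condition on the process: a moment bound on the score of its position given its velocity. Under this condition a deterministic, marginal preserving flow exists, is unique among solutions with dominated marginals, and is the limit of finite-dimensional rectified flows. The noise need not be Gaussian or independent of the data, and the velocity field need not be continuous. For an arbitrary coupling it suffices that $\sum_j\sigma_j\sqrt{J_j}<\infty$, where $\sigma_j^2$ is the variance of the data and $J_j$ the conditional Fisher information of the noise in mode $j$. No non-summable bound on these terms suffices. For independent and minibatch optimal transport couplings with Gaussian, Besov or Student noise, we identify the largest subspace on which all bounded data can be generated deterministically.
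\end{abstract}

\section{Introduction}

Rectified flow \cite{liu} and flow matching \cite{lipman,albergo} turn noise into data by following an ordinary differential equation (ODE). One chooses a process joining noise to data, regresses its velocity on its position, and integrates the resulting field. The method rests on marginal preservation: at each time, the ODE solution has the law of the chosen process. Zhang and Scott \cite[Theorem 5]{zs} proved this in a separable Hilbert space, which is the natural setting for function-valued data \cite{kerrigan}.

Their theorem assumes that the ODE has a unique $C^1$ solution from every point, depending continuously on that point. The sufficient condition they offer is a global Lipschitz bound. The drift, however, is a conditional expectation that the modeler does not choose. For noise of full support the assumption already fails on every finite dataset with two or more points, since a continuous map cannot split a connected space. The theorem therefore leaves open which noise, data and couplings allow deterministic sampling.

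In this work, we prove existence, uniqueness and marginal preservation from a condition on the law of the process. The condition applies to general absolutely continuous processes. For interpolations between noise and data it yields two sharp thresholds: an $\ell^1$ threshold for arbitrary couplings, and an $\ell^2$ threshold for independent and minibatch optimal transport (OT) couplings with product noise. We also construct a compactly supported data law for which no independent noise gives a well-posed flow.

Section~\ref{sec:related} discusses earlier results. Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:models} gives the thresholds and counterexamples. Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendix.

\section{Related work}\label{sec:related}

In $\RR^d$, well-posedness of rectified flow has been established for smooth conditional densities \cite{hcd}, for independent couplings under various hypotheses \cite{bansal,mena}, and for minibatch OT with a discrete target \cite{boite}. Mena et al.\ \cite{mena} note that uniqueness from almost every point is enough for marginal preservation. Chambolle and Hertrich \cite{ch} allow random solutions, which always exist but need not define a sampling map. Cont \cite{cont} studies the probability flow ODE through regular Lagrangian flows.

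In Hilbert space, Chen and Vanden-Eijnden \cite{chen} assume uniqueness, as \cite{zs} does. Shikhman \cite{shikhman} obtains a deterministic flow from a Lipschitz assumption, and convergence of discretized flows from a Lipschitz bound that is uniform in the mesh. Yu et al.\ \cite{yu} verify a Lipschitz property along the Cameron--Martin space for the drift of a stochastic sampler with Gaussian noise. Our results on the flow and its discretizations need no Lipschitz bound.

Our notion of solution, and the plan of deriving uniqueness from a commutator estimate, come from DiPerna and Lions \cite{dl} and Ambrosio \cite{ambrosio}. Working with the ratio of two solutions of the continuity equation is a device from \cite{abd}. The infinite-dimensional theories in \cite{af,at,kr,dfr} fix a reference measure and place hypotheses on the derivative and divergence of the field. Here the marginals may be mutually singular, and no derivative of the field enters the hypothesis. The new step is Lemma~\ref{lem:cov}, which bounds the commutator by a conditional score, with constants free of the dimension.

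\section{Essentially rectifiable processes on Hilbert space}\label{sec:main}

Let $\cH$ be an infinite-dimensional separable Hilbert space with norm $\|\cdot\|$ and orthonormal basis $(e_j)$. We write $|\cdot|$ for the Euclidean or $\ell^2$ norm and $\|W\|_p$ for the $L^p(\PP)$ norm of $|W|$. For a sequence $Y$, the vector of its first $n$ entries is $Y^n$. Let $\XX=\{X_t\}_{t\in[0,1]}$ be a process in $\cH$ with marginals $\mu_t$.

\subsection{Definitions of regular solutions and conditional scores}

\begin{assumption}\label{ass:int}
The paths of $\XX$ are absolutely continuous, and $\int_0^1\EE\|\dot X_t\|\,dt<\infty$.
\end{assumption}

The \emph{expected velocity} is a Borel field $v$ with $v(t,X_t)=\EE[\dot X_t\mid X_t]$ for almost every $t$. We study the equation
\begin{equation}\label{eq:ode}
Z_t=Z_0+\int_0^t v(r,Z_r)\,dr,\qquad t\in[0,1].
\end{equation}

\begin{defi}
A \emph{solution} is a process $Z$, on any probability space, whose paths almost surely satisfy \eqref{eq:ode}. It is \emph{regular} if $\Law(Z_t)\le C\mu_t$ for some constant $C$ and all $t$. It is \emph{marginal preserving} if $\Law(Z_t)=\mu_t$ for all $t$, and \emph{deterministic} if it is almost surely a Borel function of $Z_0$.

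We call $\XX$ \emph{essentially rectifiable} if there is a Borel map $\Phi:\cH\to C([0,1];\cH)$ such that $\Phi(X_0)$ is a marginal preserving solution starting at $X_0$, and every regular solution satisfies $Z=\Phi(Z_0)$ almost surely.
\end{defi}

The class of regular solutions does not depend on the version of $v$.

\begin{defi}
Let $Y$ be a random real sequence and $W$ a random element of a Polish space. A sequence $S$ of integrable random variables is a \emph{score of $Y$ given $W$} if
\[
\EE[\partial_j\varphi(Y^n)\mid W]=\EE[\varphi(Y^n)S_j\mid W]
\quad\text{for all } j\le n \text{ and }\varphi\in C_c^1(\RR^n).
\]
\end{defi}

A \emph{coordinate system} is a sequence $y_j\in C^1([0,1)\times\cH)$ that separates the points of $\cH$ at each time, such that $\|\nabla_xy_j\|$ and $|\partial_ty_j|/(1+\|x\|)$ are bounded on $[0,T]\times\cH$ for each $j$ and each $T<1$. In these coordinates the position and velocity of the process are
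\[
Y_j=y_j(t,X_t),\qquad V_j=\tfrac{d}{dt}\,y_j(t,X_t),
\]
where we suppress $t$ from the notation. Given an exponent $p$, put
\[
\Lambda_t=\sup\big\{\|\theta(X_t)\cdot V^n\|_p:\ n\ge1,\ \theta:\cH\to\RR^n\text{ Borel},\ |\theta|\le1\big\}.
\]
This is the size of the velocity in a single direction, chosen after seeing the position. It is at most $\|V\|_p$, and it can be finite when $|V|=\infty$ almost surely.

\begin{assumption}[Score condition]\label{ass:score}
We have $\EE\|X_0\|<\infty$. There are a coordinate system, exponents $1\le q<\infty$ and $p=q/(q-1)$, a constant $L$, and $M\in L^1_{\rm loc}([0,1))$ such that, for almost every $t$, the sequence $Y$ has a score given $V$ of the form
\[
S_j=g_j(Y_j)+R_j,\qquad \Lip(g_j)\le L,\qquad \|R\|_q<\infty,\qquad \Lambda_t\,(1+\|R\|_q)\le M(t).
\]
The functions $g_j:\RR\to\RR$ and the random sequence $R$ may depend on $t$.
\end{assumption}

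When $g_j=0$ and $p=q=2$, the quantity $\|R\|_2^2$ is a conditional Fisher information and $\Lambda_t^2$ is at most the kinetic energy $\EE|V|^2$. The terms $g_j(Y_j)$ absorb scores that are not square summable, such as that of Gaussian noise.

\subsection{The marginal preserving property}

To describe discretizations, let $P_n$ project onto the span of $e_1,\dots,e_n$. Let $G_{(n)}$ be a standard Gaussian vector in that span, independent of $\XX$, and let $\eps_n>0$ satisfy $\sqrt n\,\eps_n\to0$. The process $X^{[n]}_t=P_nX_t+\eps_nG_{(n)}$ has a smooth expected velocity in the space variable. Denote by $Z^{[n]}$ its classical rectified flow, started at $X_0^{[n]}$.

\begin{thm}\label{thm:main}
Let $\XX$ satisfy Assumption~\ref{ass:int}. Suppose that either
\begin{itemize}
\item[\rm(S)] the score condition holds, or
\item[\rm(U)] equation \eqref{eq:ode} has at most one solution path from $\mu_0$-almost every point.
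\end{itemize}
Then $\XX$ is essentially rectifiable. In particular, $Z=\Phi(X_0)$ solves \eqref{eq:ode} and
\[
Z_t\overset{d}{=}X_t\qquad\text{for all }t\in[0,1].
\]
Moreover, $\sup_{t\in[0,1]}\|Z^{[n]}_t-Z_t\|\to0$ in probability. Under {\rm(S)}, each $\Phi_t$ with $t<1$ is injective on a set of full $\mu_0$-measure.
\end{thm}

Case (U) contains the theorem of \cite{zs}, with uniqueness understood among all solutions of the integral equation, as in their proof. It drops their hypotheses of existence, $C^1$ paths and continuous dependence, and it is a routine consequence of superposition. Case (S) is our contribution, and it assumes nothing about the ODE.

To prove it, we label the trajectories of a regular solution and show that the best mean-square prediction of the label from the current position is equally good at all times $t<1$. Trajectories can then neither branch nor merge. Appendix~\ref{app:main} has the details.

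\section{Connections to functional generative models}\label{sec:models}

Let $(X_0,X_1)$ be a coupling of noise and data with finite first moments, and set
\[
X_t=\alpha_tX_1+\beta_tX_0 .
\]
We take $\alpha,\beta$ absolutely continuous on $[0,1]$ and $C^1$ on $[0,1)$, with $\alpha_0=\beta_1=0$, $\alpha_1=\beta_0=1$, and $\beta_t>0$ for $t<1$. The positive results below hold for every such schedule, including variance preserving ones. The counterexamples use $\alpha_t=t$ and $\beta_t=1-t$. Fix numbers $a_j>0$ with $\sum_ja_j^2<\infty$, and define
\[
Qe_j=a_j^2e_j,\qquad \|x\|_\cE^2=\sum_j a_j^{-2}\ip{x,e_j}^2,\qquad \cE=\{x\in\cH:\|x\|_\cE<\infty\}.
\]
Thus $\cE$ is the Cameron--Martin space of $\cN(0,Q)$.

\subsection{Arbitrary couplings}

Let $\sigma_j^2=\Var\ip{X_1,e_j}$. Let $J_j$ be the least value of $\EE S_j^2$ over scores $S$ of $(\ip{X_0,e_j})_j$ given $X_1$. This is the Fisher information of the noise in mode $j$, conditionally on the data. In this subsection all $\sigma_j$ and $J_j$ are finite.

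\begin{thm}\label{thm:l1}
{\rm(a)} If $\sum_j\sigma_j\sqrt{J_j}<\infty$, then the score condition holds, and so do all conclusions of Theorem~\ref{thm:main}.

{\rm(b)} Let $c_j\ge0$ and $\sum_jc_j=\infty$. There is a coupling with $X_0\sim\cN(0,Q)$, with $X_1$ in a compact subset of $\cE$, and with $\sigma_j\sqrt{J_j}\le c_j$ for all $j$, for which no marginal preserving solution is deterministic.
\end{thm}

A bound $\sigma_j\sqrt{J_j}\le c_j$ therefore guarantees deterministic sampling if and only if $(c_j)$ is summable.

As an example, let $X_0=X_0'+\tau W$ with $\tau>0$ and $W\sim\cN(0,Q)$ independent of $(X_0',X_1)$. Then $J_j\le(\tau a_j)^{-2}$, so $\sum_j\sigma_j/a_j<\infty$ suffices, whatever the dependence between $X_0'$ and $X_1$. This condition involves only $Q$ and the data law, which rectification preserves. Hence reflow with fresh noise injected before each round, proposed in $\RR^d$ in \cite{hcd}, is well posed at every round for such data.

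\subsection{Independent and minibatch couplings}

Consider the noise $X_0=\sum_ja_j\xi_je_j$. The $\xi_j$ are i.i.d., centered and of finite variance, with a positive, locally absolutely continuous density $f$. Put $g=-f'/f$.

The minibatch OT coupling of size $B\ge1$ \cite{pooladian,tong} is built from independent samples $X_0^{(1)},\dots,X_0^{(B)}\sim\mu_0$ and $X_1^{(1)},\dots,X_1^{(B)}\sim\mu_1$. Draw $\pi$ uniformly from the permutations minimizing $\sum_i\|X_0^{(i)}-X_1^{(\pi(i))}\|^2$, and set $(X_0,X_1)=(X_0^{(1)},X_1^{(\pi(1))})$. By exchangeability $X_1\sim\mu_1$. The case $B=1$ is the independent coupling.

\begin{thm}\label{thm:l2}
For this noise and coupling, the score condition holds in each of the following cases.
\begin{itemize}
\item[\rm(a)] $\EE e^{r|g(\xi_1)|}<\infty$ for all $r>0$, and $\mu_1$ is concentrated on a bounded subset of $\cE$.
\item[\rm(b)] $g$ is Lipschitz, $\EE\|X_1\|_\cE^2<\infty$, and either $B=1$ or $\xi_1$ is Gaussian.
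\end{itemize}
Conversely, if $h\in\cH\setminus\cE$ and $\mu_1=\frac12(\delta_h+\delta_{-h})$, then for every $B$ no marginal preserving solution is deterministic.
\end{thm}

Part (a) covers the Besov densities $f(x)\propto e^{-|x|^r}$ for all $r\ge1$, including Laplace and Gaussian noise. It also covers Student noise with more than two degrees of freedom. The data need no density, log-concavity or product structure. By the converse, $\cE$ cannot be enlarged by even one direction.

\subsection{A data law that no independent noise rectifies}

One might hope to meet the hypotheses by adapting the noise to the data. In infinite dimensions this is not always possible.

\begin{prop}\label{prop:tree}
There is a compactly supported law $\mu_1$ on $\cH$ such that, for every law $\mu_0$ on $\cH$ with a finite first moment, the linear interpolation of the independent coupling is not essentially rectifiable.
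\end{prop}

\section{Conclusion and limitations}\label{sec:conclusion}

Marginal preservation in Hilbert space follows from a condition that can be checked on the noise, the data and the coupling. The resulting thresholds are sharp over the classes in Theorems~\ref{thm:l1} and~\ref{thm:l2}. We do not claim that the score condition is necessary for an individual process. Under (S), uniqueness holds among regular solutions, and other solutions of \eqref{eq:ode} are not excluded. The results concern the exact velocity, and we give no rate for the convergence of discretizations.

\appendix

\section{Proofs and remarks}\label{app:main}

\subsection{Remarks on the velocity field and on scores}\label{app:remarks}

A jointly Borel $v$ is obtained by conditioning $\dot X_t$ on $(t,X_t)$ under $dt\otimes\PP$. By the Lusin--Souslin theorem, countably many Borel functions that separate points generate the Borel $\sigma$-field. Hence $\sigma(Y)=\sigma(X_t)$ in any coordinate system.

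Let $S$ be a score of $Y$ given $W$. Using a countable dense family of test functions, we see that under almost every conditional law given $W$, the defining identity holds for all $\varphi$ at once. It follows that $S$ is also a score of $Y+F(W)$ given $F'(W)$, for any Borel maps $F$ and $F'$.

A measure on $\RR^n$ whose distributional gradient is a finite measure is absolutely continuous. Therefore, for almost every $w$, the law of $Y^n$ given $W=w$ has a density $\rho_w\in W^{1,1}(\RR^n)$, and
\begin{equation}\label{eq:score}
\nabla\rho_w(y)=-\rho_w(y)\,\EE[S^n\mid Y^n=y,\,W=w].
\end{equation}

\subsection{Technical lemmas}

\begin{lem}\label{lem:poincare}
Let $\gamma\propto\exp(-\sum_jW_j(z_j))\,dz$ be a probability measure on $\RR^n$, where each $W_j(z)-z^2/4$ is finite and convex. Let $f\in W^{1,1}_{\rm loc}$ be a probability density with respect to $\gamma$. If $h$ is $1$-Lipschitz and $\int h\,d\gamma=0$, then
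\[
\int h^2d\gamma\le2,\qquad \int(1+|h|)\,|f-1|\,d\gamma\le8\int|\nabla f|\,d\gamma .
\]
\end{lem}

\begin{proof}
We use standard facts about the standard Gaussian measure and its Ornstein--Uhlenbeck semigroup $O_\tau$ \cite{bgl}:
\[
\Cov(F,k)=\int_0^\infty\EE[\nabla F\cdot\nabla O_\tau k]\,d\tau,\qquad
|\nabla O_\tau k|\le\min\Big\{e^{-\tau}\Lip(k),\ \frac{\sup|k|}{\sqrt{e^{2\tau}-1}}\Big\}.
\]
They give $\Var k\le\Lip(k)^2$. For $F$ in the Gaussian space $W^{1,1}$ and bounded Lipschitz $k$, they also give
\[
\EE|F-\EE F|\le\tfrac\pi2\,\EE|\nabla F|,\qquad \Cov(F,k)\le\Lip(k)\,\EE|\nabla F|.
\]
The coordinatewise increasing map that sends the standard Gaussian to $\gamma$ is a $C^1$ diffeomorphism. It is $\sqrt2$-Lipschitz by Caffarelli's contraction theorem \cite{caff}. Composing with it transfers the three inequalities to $\gamma$, with constants $2$, $\pi/\sqrt2$ and $2$.

Put $I=\int|\nabla f|\,d\gamma$, which we may assume finite. Then $\int|f-1|\,d\gamma\le\pi I/\sqrt2$. Apply the covariance inequality to $F=|f-1|$ and $k=\min(|h|,N)$, and let $N\to\infty$. Since $\int|h|\,d\gamma\le\sqrt2$, we get $\int|h||f-1|\,d\gamma\le2I+\pi I$. Finally, $2+\pi+\pi/\sqrt2<8$.
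\end{proof}

For the next two lemmas, fix $t<1$ and a $\sigma(X_t)$-measurable variable $u$ with $|u|\le1$. Let $G$ be a sequence of independent standard normal variables, independent of everything else, and set
\[
A=Y^n+\eps G^n,\qquad \delta=\Var(u\mid A)^{1/2}.
\]

\begin{lem}\label{lem:delta}
$\EE\delta^2\to0$ as $(n,\eps)\to(\infty,0)$.
\end{lem}

\begin{proof}
If $\varphi$ is bounded and Lipschitz on $\RR^m$ and $n\ge m$, then
\[
\|\delta\|_2\le\|u-\varphi(Y^m+\eps G^m)\|_2\le\|u-\varphi(Y^m)\|_2+\eps\sqrt m\,\Lip(\varphi).
\]
The variables $\varphi(Y^m)$ are dense in $L^2(\sigma(X_t))$.
\end{proof}

\begin{lem}\label{lem:cov}
Suppose that the score condition holds at time $t$, and that $0<\eps\le1$ and $L\eps^2\le\frac12$. Define
\[
\Gamma_{n,\eps}=\eps^{-1}\,\EE\big|\Cov(u,G^n\mid A)\cdot\Cov(u,V^n\mid A)\big|.
\]
Then, with a universal constant $C$,
\[
\Gamma_{n,\eps}\le CM(t)/\eps,\qquad \limsup_{n\to\infty}\Gamma_{n,\eps}\le CM(t),\qquad \lim_{\eps\to0}\limsup_{n\to\infty}\Gamma_{n,\eps}=0 .
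\]
\end{lem}

\begin{proof}
Put $r=\EE[|R|^q\mid A]^{1/q}$ and $\theta=\Cov(u,G^n\mid A)$. Let $\tilde u=\EE[u\mid Y^n]$, and write $\tilde u=\tilde u(Y^n)$ with a Borel function bounded by $1$. Since $\EE[u-\tilde u\mid Y^n,G]=0$, we have $\theta=\Cov(\tilde u,G^n\mid A)$ and $\Var(\tilde u\mid A)\le\delta^2$.

\medskip\noindent\textbf{1. The conditional law of $G^n$.}
Let $\hat g_j$ be a primitive of $g_j$. For $a\in\RR^n$, define the probability measure
\[
\gamma_a(dz)\propto\exp\Big(-\tfrac12|z|^2-\sum_{j\le n}\hat g_j(a_j-\eps z_j)\Big)dz .
\]
It satisfies the hypothesis of Lemma~\ref{lem:poincare}, because $L\eps^2\le\frac12$. Given $A=a$ and $V=w$, the Lebesgue density of $G^n$ is proportional to $\rho_w(a-\eps z)e^{-|z|^2/2}$. Its density with respect to $\gamma_a$ is therefore
\[
f_{a,w}(z)\propto\rho_w(a-\eps z)\exp\Big(\sum_{j\le n}\hat g_j(a_j-\eps z_j)\Big).
\]
When we differentiate using \eqref{eq:score}, the terms $g_j$ cancel:
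\[
\nabla f_{a,w}(z)=\eps f_{a,w}(z)\,\EE[R^n\mid Y^n=a-\eps z,\,V=w].
\]
By independence, adding $G$ to this conditioning changes nothing. Hence $\int|\nabla f_{A,V}|\,d\gamma_A\le\eps\,\EE[|R|\mid A,V]$. Lemma~\ref{lem:poincare} now gives, for every $1$-Lipschitz $h$ centered under $\gamma_A$,
\begin{equation}\label{eq:posterior}
\int(1+|h|)\,|f_{A,V}-1|\,d\gamma_A\le8\eps\,\EE[|R|\mid A,V].
\end{equation}
Averaging over $V$ given $A$ shows that the law of $G^n$ given $A$ has a density $\bar f$ with respect to $\gamma_A$, and that $\int(1+|h|)|\bar f-1|\,d\gamma_A\le8\eps r$.

\medskip\noindent\textbf{2. The first covariance.}
Fix $A=a$ and a unit vector $e\in\RR^n$. Let $h$ be the function $z\mapsto e\cdot z$, centered under $\gamma_a$. Let $k(z)=\tilde u(a-\eps z)-\EE[\tilde u\mid A=a]$. Then $e\cdot\theta=\int kh\bar f\,d\gamma_a$, while $|k|\le2$ and $\int k^2\bar f\,d\gamma_a\le\delta^2$. Use $\bar f\le\sqrt{\bar f}+|\bar f-1|$ and apply Cauchy--Schwarz to the first part. Taking the supremum over $e$ gives
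\begin{equation}\label{eq:theta}
|\theta|\le\sqrt2\,\delta+16\,\eps r .
\end{equation}

\medskip\noindent\textbf{3. The second covariance.}
Let $D=\EE[\tilde u\mid A,V]-\EE[\tilde u\mid A]$, so that $\Cov(\tilde u,V^n\mid A)=\EE[DV^n\mid A]$. Compare both terms of $D$ with $\int\tilde u(A-\eps z)\,\gamma_A(dz)$, which does not involve $V$. By \eqref{eq:posterior}, $|D|\le8\eps(\EE[|R|\mid A,V]+r)$. Also $|D|\le2$. Thus
\begin{equation}\label{eq:D}
\EE[|D|^q\mid A]^{1/q}\le16\min(1,\eps r).
\end{equation}
The direction $\hat\theta=\theta/|\theta|$, set to $0$ where $\theta=0$, is a Borel function of $(X_t,G)$. Conditioning on $G$ gives $\|\hat\theta\cdot V^n\|_p\le\Lambda_t$.

Put $\kappa=\delta+\min(1,\eps r)$. This is a function of $A$ bounded by $2$, and $(\delta+\eps r)\min(1,\eps r)\le\eps r\kappa$. H\"older's inequality, \eqref{eq:theta} and \eqref{eq:D} yield
\begin{equation}\label{eq:mainterm}
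\EE\big|\theta\cdot\Cov(\tilde u,V^n\mid A)\big|
\le\Lambda_t\|D\theta\|_q\le C\eps\Lambda_t\|\kappa r\|_q=C\eps\Lambda_t\|\kappa R\|_q .
\end{equation}

\medskip\noindent\textbf{4. The unobserved coordinates.}
Let $b_j=\EE[V_j\mid X_t]$. Using the direction $b^n/|b^n|$ in the definition of $\Lambda_t$ and letting $n\to\infty$ shows that $\|b\|_p\le\Lambda_t$. In particular, $b$ takes values in $\ell^2$. The martingale $\tilde b=\EE[b\mid Y^n]$ converges to $b$ in $\ell^2$ almost surely, and in $L^p$ if $p<\infty$. Conditioning on $(X_t,G)$ and then on $(Y^n,G)$ gives
\[
\Cov(u-\tilde u,V^n\mid A)=\EE[(u-\tilde u)b^n\mid A]=\EE[(u-\tilde u)(b-\tilde b)^n\mid A].
\]
Together with \eqref{eq:theta} and \eqref{eq:mainterm}, this proves
\[
\Gamma_{n,\eps}\le C\Lambda_t\|\kappa R\|_q+C\eps^{-1}\,\EE\big[(1+r)\,|b-\tilde b|\big].
\]
The last expectation is at most $2M(t)$, and it tends to $0$ as $n\to\infty$ with $\eps$ fixed. For $p<\infty$ this follows from H\"older's inequality. For $p=\infty$, the variables $|b-\tilde b|$ are uniformly bounded and the variables $r=\EE[|R|\mid A]$ are uniformly integrable.

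Finally, $\Lambda_t\|\kappa R\|_q\le2M(t)$. By Lemma~\ref{lem:delta}, $\kappa\to0$ in probability as $(n,\eps)\to(\infty,0)$, so $\|\kappa R\|_q\to0$ by dominated convergence. All three claims follow.
\end{proof}

\subsection{A conservation law}

\begin{prop}\label{prop:conserve}
Let Assumptions~\ref{ass:int} and~\ref{ass:score} hold. Let $Z$ be a regular solution and $U$ a bounded random variable on the same space. Let $u_t$ be the density of the signed measure $\EE[U\mathbf 1_{\{Z_t\in\cdot\}}]$ with respect to $\mu_t$. Then $\int u_t^2\,d\mu_t$ is constant on $[0,1)$.
\end{prop}

\begin{proof}
By regularity we may rescale $U$ so that $|u_t|\le1$ for all $t$. Fix $T<1$, and put $b_j(t,x)=\partial_ty_j+\ip{\nabla_xy_j,v}$. This function is integrable for $dt\,\mu_t(dx)$ on $[0,T]\times\cH$. For almost every $t$,
\[
b_j(t,X_t)=\EE[V_j\mid X_t],\qquad \tfrac d{dt}\,y_j(t,Z_t)=b_j(t,Z_t).
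\]
Let $\phi$ be the density of $\cN(0,\eps^2I_n)$. Define functions of $a\in\RR^n$ by
\[
(\rho_t,\,m_t,\,j_t,\,k_t)(a)=\int\phi\big(a-y^n(t,x)\big)\,\big(1,\ u_t,\ b^n,\ u_tb^n\big)\,\mu_t(dx).
\]
Then $\rho_t(a)=\EE\phi(a-y^n(t,X_t))$ and $m_t(a)=\EE[U\phi(a-y^n(t,Z_t))]$. By the chain rule, both are absolutely continuous in $t$, with $\partial_t\rho=-\dv j$ and $\partial_tm=-\dv k$. The fields $j,k$ and their divergences are integrable on $[0,T]\times\RR^n$, and $\rho>0$.

Let $\bar u=m/\rho$, so that $|\bar u|\le1$. With $u=u_t(X_t)$ and $A$ as above, Bayes' formula gives
\[
\bar u(A)=\EE[u\mid A],\qquad
\nabla\bar u(A)=-\eps^{-1}\Cov(u,G^n\mid A),\qquad
\frac{k-\bar uj}{\rho}(A)=\Cov(u,V^n\mid A).
\]
We have $\partial_t(m^2/\rho)=-2\bar u\dv k+\bar u^2\dv j$, which is integrable. So $F_{n,\eps}(t)=\int m_t^2/\rho_t\,da$ is absolutely continuous. Integrate by parts against cutoffs increasing to $1$ whose gradients tend to $0$ uniformly. The terms containing these gradients vanish in the limit, because $j$ and $k$ are integrable. For almost every $t$ we obtain
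\[
|F_{n,\eps}'(t)|\le2\int|\nabla\bar u\cdot(k-\bar uj)|\,da=2\Gamma_{n,\eps}.
\]
Apply Lemma~\ref{lem:cov}, using the reverse Fatou lemma in $n$ and then dominated convergence in $\eps$. This gives
\[
\lim_{\eps\to0}\limsup_{n\to\infty}|F_{n,\eps}(T)-F_{n,\eps}(0)|=0 .
\]
On the other hand, for every $t<1$, Lemma~\ref{lem:delta} shows that $F_{n,\eps}(t)=\int u_t^2\,d\mu_t-\EE\delta^2$ tends to $\int u_t^2\,d\mu_t$.
\end{proof}

\subsection{Superposition by finite-dimensional flows}

The argument here is the usual proof of the superposition principle \cite[Section 8.2]{ags}. We include it because we need the approximating sequence.

The expected velocity $v^{[n]}$ of $X^{[n]}$ is a quotient of Gaussian convolutions, with a denominator that is positive and continuous in $(t,x)$. On each ball, its supremum and Lipschitz constant are therefore bounded by a multiple of $\EE\|\dot X_t\|$. It is integrable against the laws of $X^{[n]}_t$, and these laws solve its continuity equation by the chain rule. Under these conditions, \cite[Proposition 8.1.8]{ags} states that the classical flow exists on $[0,1]$ from almost every initial point and transports the initial law to the law at time $t$. So $Z^{[n]}$ is well defined and $Z^{[n]}_t\overset d=X^{[n]}_t$.

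\begin{prop}\label{prop:super}
Under Assumption~\ref{ass:int}, the laws of $Z^{[n]}$ are tight on $C([0,1];\cH)$. Every limit point is the law of a marginal preserving solution.
\end{prop}

\begin{proof}
Choose a convex, increasing, superlinear $\Theta\ge0$ with $\int_0^1\EE\Theta(\|\dot X_t\|)\,dt<\infty$. By Jensen's inequality, this number also bounds $\int_0^1\EE\Theta(\|\dot Z^{[n]}_t\|)\,dt$. The paths thus lie in an equicontinuous family with probability close to $1$, uniformly in $n$. For each $t$ we have $X_t^{[n]}\to X_t$ in probability, so the laws of $Z^{[n]}_t$ are tight and converge to $\mu_t$. Tightness on path space follows from Arzel\`a--Ascoli, and any limit $Z$ has marginals $\mu_t$.

For a field $w$, put $\Delta_w(z)=\min\{1,\sup_t\|z_t-z_0-\int_0^tw(r,z_r)\,dr\|\}$. If $w$ is bounded and continuous, then so is $\Delta_w$. Since $v^{[n]}(t,X^{[n]}_t)=\EE[P_nv(t,X_t)\mid X_t^{[n]}]$,
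\[
\EE\Delta_w(Z^{[n]})\le\int_0^1\EE\big\|P_nv(t,X_t)-w(t,X^{[n]}_t)\big\|\,dt\ \longrightarrow\ \|v-w\|_{L^1(dt\,\mu_t)} .
\]
Hence $\EE\Delta_v(Z)\le2\|v-w\|_{L^1(dt\,\mu_t)}$. Bounded continuous fields are dense in this space, so $Z$ solves \eqref{eq:ode}.
\end{proof}

\subsection{Proof of main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:super} there is a marginal preserving solution $Z$.

Assume (S). For this $Z$, the density in Proposition~\ref{prop:conserve} satisfies $u_t(Z_t)=\EE[U\mid Z_t]$. If $U$ is a bounded function of $Z_r$ with $r<1$, the proposition gives $\EE[\EE[U\mid Z_t]^2]=\EE U^2$ for all $t<1$. So $U$ is almost surely a function of $Z_t$. Take $t=0$ and all rational $r<1$. By continuity of paths, $Z=\Phi(Z_0)$ for a Borel map $\Phi$. Taking $r=0$ instead shows that $\Phi_t$ has a Borel left inverse $\mu_0$-almost everywhere.

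Let $Z'$ be any regular solution. Then $\Phi(Z_0')$ is a regular solution too. Draw an independent fair sign $\zeta$, and follow $Z'$ if $\zeta=1$ and $\Phi(Z'_0)$ otherwise. Apply Proposition~\ref{prop:conserve} to this solution with $U=\zeta\,\mathbf 1_{K}(Z'_0)$, where $K\subset\cH$ is Borel. We have $u_0=0$, and hence $u_t=0$ for all $t<1$. As $K$ is arbitrary, $(Z_0',Z_t')$ has the law of $(Z_0',\Phi_t(Z_0'))$. Thus $Z'_t=\Phi_t(Z'_0)$ almost surely, and $Z'=\Phi(Z'_0)$ by continuity.

Assume (U) instead. The law of $Z$ given $Z_0$ is then a point mass, so $Z=\Phi(Z_0)$. For a regular solution $Z'$, the paths $Z'$ and $\Phi(Z_0')$ solve \eqref{eq:ode} from the same point, whose law is dominated by $\mu_0$. They coincide by (U).

In both cases, Proposition~\ref{prop:super} and $Z_0^{[n]}\to X_0$ show that $(X_0,Z^{[n]})$ converges in law to $(X_0,\Phi(X_0))$. Let $d$ be the uniform distance on paths, truncated at $1$. For every continuous $\Psi:\cH\to C([0,1];\cH)$, the triangle inequality gives
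\[
\limsup_n\EE\,d\big(Z^{[n]},\Phi(X_0)\big)\le2\,\EE\,d\big(\Psi(X_0),\Phi(X_0)\big).
\]
Continuous maps approximate $\Phi$ in $\mu_0$-measure, so the left side is $0$.
\end{proof}

\section{Verification of the score condition}

Let $s=s_t=\alpha_t/\beta_t$. Given a separating sequence $\lambda=(\lambda_j)$ of continuous linear functionals and $m\in\cH$, we use the coordinates $y_j(t,x)=\lambda_j(x-\alpha_tm)/\beta_t$. Then
\[
Y=\lambda(X_0)+s\,\lambda(X_1-m),\qquad V=\dot s\,\lambda(X_1-m).
\]
By Section~\ref{app:remarks}, every score of $\lambda(X_0)$ given $X_1$ is a score of $Y$ given $V$. Both $s$ and $\dot s$ are locally bounded on $[0,1)$.

\subsection{Arbitrary couplings}

\begin{proof}[Proof of Theorem~\ref{thm:l1}(a)]
Each $J_j$ is positive, since a zero score would make a probability law on $\RR$ translation invariant. Set $w_j^2=(\sigma_j\sqrt{J_j}+2^{-j})/J_j$ and $\lambda_j=\ip{\cdot,e_j}/w_j$. Take $m=\EE X_1$, $g_j=0$ and $p=q=2$. If $S$ is the score with $\EE S_j^2=J_j$, then $R_j=w_jS_j$ is a score of $\lambda(X_0)$ given $X_1$, and
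\[
\|R\|_2^2=1+\sum_j\sigma_j\sqrt{J_j},\qquad
\Lambda_t^2\le\dot s^2\sum_j\frac{\sigma_j^2}{w_j^2}\le\dot s^2\sum_j\sigma_j\sqrt{J_j}.\qedhere
\]
\end{proof}

\subsection{Independent and minibatch couplings}

In cases (a) and (b) of Theorem~\ref{thm:l2}, $g(\xi_1)$ is square integrable, and it is centered because $\int f'=0$. For $h\in\cE$ put
\[
S_h=\sum_ja_j^{-1}\ip{h,e_j}\,g(\xi_j).
\]
Then $\EE\,\partial_h\varphi(X_0)=\EE[\varphi(X_0)S_h]$ for all $\varphi\in C_b^1(\cH)$. This is one-dimensional integration by parts when $h$ is a finite combination of the $e_j$, and it extends to $\cE$ by continuity. Let $S_h^{(i)}$ be the same variable computed from $X_0^{(i)}$.

\begin{lem}\label{lem:batch}
The minibatch coupling satisfies $\Law(X_0,X_1)\le B\,\mu_0\otimes\mu_1$. For $h\in\cE$, $\varphi\in C_b^1(\cH)$ and bounded Borel $\psi$,
\[
\EE[\partial_h\varphi(X_0)\,\psi(X_1)]=\EE\Big[\varphi(X_0)\,\psi(X_1)\sum_{i\le B}S_h^{(i)}\Big].
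\]
\end{lem}

\begin{proof}
The pair $(X_0,X_1)$ is one of the $B$ pairs $(X_0^{(1)},X_1^{(k)})$, each of law $\mu_0\otimes\mu_1$. This gives the first claim.

For the second, condition on the data batch. Write $\mathbf X$ for the noise batch, $\mathbf h=(h,\dots,h)$ and $\mathbf S=\sum_iS_h^{(i)}$. For $F\in C_b^1(\cH^B)$,
\[
\EE F(\mathbf X+\tau\mathbf h)-\EE F(\mathbf X)=\int_0^\tau\EE[F(\mathbf X+\tau'\mathbf h)\,\mathbf S]\,d\tau'.
\]
Both sides integrate $F$ against finite signed measures, so the identity extends to all bounded Borel $F$. Take $F(\mathbf x)=\varphi(x^{(1)})\bar\psi(\mathbf x)$, where $\bar\psi(\mathbf x)$ is the average of $\psi(X_1^{(\pi(1))})$ over the permutations that are optimal for $\mathbf x$. A common translation of the noise points changes the cost of every permutation by the same amount. Hence $\bar\psi(\mathbf x+\tau\mathbf h)=\bar\psi(\mathbf x)$, and differentiating at $\tau=0$ proves the claim.
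\end{proof}

The next lemma is a bound of a known type \cite{bmw}. We prove it by Gross's method of varying the exponent \cite{gross}.

\begin{lem}\label{lem:shift}
In case {\rm(a)}, $K(r)=\sup_{\|h\|_\cE\le r}\EE e^{|S_h|}$ is finite for every $r$. For Borel $\varphi\ge0$ and $h\in\cE$,
\[
\EE\varphi(X_0+h)\le K(3\|h\|_\cE)^{1/3}\big(\EE\varphi(X_0)^{3/2}\big)^{2/3}.
\]
\end{lem}

\begin{proof}
Since $g(\xi_1)$ is centered and has all exponential moments, $\log\EE e^{\tau g(\xi_1)}\le C_r\tau^2$ for $|\tau|\le r$. Independence gives $K(r)\le2e^{C_rr^2}$.

By approximation under $\mu_0+\Law(X_0+h)$, we may assume that $\varphi\in C_b^1(\cH)$ and $\inf\varphi>0$. For $\tau\in[0,1]$ let
\[
k=\frac{3-\tau}2,\qquad \Psi(\tau)=\frac1k\log\EE\varphi(X_0+\tau h)^k,\qquad w=\frac{\varphi(X_0+\tau h)^k}{\EE\varphi(X_0+\tau h)^k}.
\]
Differentiate and integrate by parts. Using $2\le2k\le3$ and the entropy inequality $\EE[3wS_h]\le\EE[w\log w]+\log\EE e^{3S_h}$, we find
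\[
\Psi'(\tau)=\frac1k\Big(\EE[wS_h]-\frac1{2k}\EE[w\log w]\Big)\le\frac13\log K(3\|h\|_\cE).
\]
Integrating over $[0,1]$ gives the inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l2}(a)]
We choose coordinates that whiten the data. Let $N$ be a centered Gaussian vector with full support in $\cE$, independent of $X_1$, and put $\Xi=X_1+N$. Apply Gram--Schmidt in $L^2(\Law\Xi)$ to the functionals $\ip{\cdot,e_j}$. This gives a separating sequence $\lambda$ of continuous functionals such that, for deterministic $\theta\in\RR^n$,
\begin{equation}\label{eq:white}
\EE|\theta\cdot\lambda^n(X_1)|^2\le\EE|\theta\cdot\lambda^n(\Xi)|^2=|\theta|^2.
\end{equation}
The vectors $h_j=\EE[\lambda_j(\Xi)\,\Xi]\in\cE$ satisfy $\lambda_i(h_j)=\mathbf 1_{\{i=j\}}$. Bessel's inequality, applied to each coordinate of $\Xi$ in $\cE$, gives $\sum_j\|h_j\|_\cE^2\le\EE\|\Xi\|_\cE^2<\infty$.

Take $m=0$, $g_j=0$, $q=4$ and $p=4/3$. By Lemma~\ref{lem:batch}, $R_j=\sum_iS_{h_j}^{(i)}$ is a score of $\lambda(X_0)$ given $X_1$. Since $K(1)<\infty$ and $S_h$ is linear in $h$,
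\[
\|R\|_4^2\le\sum_j\|R_j\|_4^2\le C B^2\sum_j\|h_j\|_\cE^2<\infty .
\]
Suppose that $\|X_1\|_\cE\le\varrho$, and let $K=K(3|s|\varrho)$. For a Borel map $\theta$ into the unit ball of $\RR^n$, Lemmas~\ref{lem:batch} and~\ref{lem:shift} give
\begin{align*}
\EE|\theta(X_t)\cdot\lambda^n(X_1)|^{4/3}
&\le B\int\EE\big|\theta(\beta_t(X_0+sx))\cdot\lambda^n(x)\big|^{4/3}\mu_1(dx)\\
&\le BK^{1/3}\int\big(\EE|\theta(\beta_tX_0)\cdot\lambda^n(x)|^2\big)^{2/3}\mu_1(dx)\ \le\ BK^{1/3}.
\end{align*}
The last step uses Jensen's inequality, Fubini's theorem and \eqref{eq:white}. Hence $\Lambda_t\le|\dot s|\,B^{3/4}K^{1/4}$, which is locally bounded on $[0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l2}(b)]
Take $\lambda_j=\ip{\cdot,e_j}/a_j$, $m=0$, $g_j=g$ and $p=q=2$. Then $\Lambda_t^2\le\dot s^2\,\EE\|X_1\|_\cE^2$. If $B=1$, we may take $R_j=g(\xi_j)-g(Y_j)$, and then $|R|\le\Lip(g)\,|s|\,\|X_1\|_\cE$.

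Now let the noise be Gaussian. After rescaling the $a_j$ we have $g(x)=x$. By Lemma~\ref{lem:batch}, $\sum_i\xi^{(i)}$ is a score of $\xi^{(1)}=\lambda(X_0)$ given $X_1$. Condition on the data batch. The set of optimal permutations depends only on the numbers
\[
\ip{X_0^{(i)},X_1^{(k)}}=\xi^{(i)}\cdot d_k,\qquad d_k=\big(a_j\ip{X_1^{(k)},e_j}\big)_j\in\ell^2 .
\]
Let $(o_l)$ be the Gram--Schmidt basis of the span of $d_1,\dots,d_B$, and put $\Pi\xi=\sum_l(\xi\cdot o_l)o_l$. The sequences $\xi^{(i)}-\Pi\xi^{(i)}$ with $i\ge2$ are conditionally centered and conditionally independent of $(\xi^{(1)},\pi)$. They may therefore be subtracted from the score. What remains is $Y+R$, where
\[
R=\sum_{i\ge2}\Pi\xi^{(i)}-s\,\lambda(X_1),\qquad \|R\|_2\le B+|s|\big(\EE\|X_1\|_\cE^2\big)^{1/2}.\qedhere
\]
\end{proof}

\section{Counterexamples}

The first two constructions rely on the mutual singularity of product measures, in the spirit of Kakutani \cite{kakutani} and Shepp \cite{shepp}. We must also show that solutions cannot move between the singular components.

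Let $s=t/(1-t)$. For a marginal preserving solution $Z$, put $\tilde Z_s=Z_t/(1-t)$. Then $\tilde Z_s\overset d=X_0+sX_1$. Since $(1-t)v(t,x)=\EE[X_1\mid X_t=x]-x$, we have, almost surely and for almost every $s$,
\begin{equation}\label{eq:hull}
\tfrac d{ds}\tilde Z_s=\EE[X_1\mid X_t=x]\big|_{x=Z_t}\ \in\ \overline{\operatorname{conv}}\,(\operatorname{supp}\mu_1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:l1}(b)]
\textbf{1. The coupling.}
Fix a nonzero $\chi\in C_c^\infty((-1,1))$ with $0\le\chi\le1$, and let $k=\chi^2/2$. Let $w_j\in[0,1]$ satisfy $\sum_jw_j=\infty$ and $\sum_jw_j^2<\infty$. Take independent pairs $(\xi_j,\eta_j)$, where $\xi_j$ is standard normal, $\eta_j\in\{0,1\}$, and
\[
\PP(\eta_j=1\mid\xi_j)=k(\xi_j/w_j).
\]
If $w_j=0$, put $\eta_j=0$. With an independent fair sign $\zeta$, set
\[
X_0=\sum_ja_j\xi_je_j,\qquad X_1=\zeta\sum_ja_jw_j\eta_je_j .
\]
Since $\sum_jw_j^2<\infty$, the data lie in a compact subset of $\cE$. Indices with $w_j=0$ have $\sigma_j=0$ and $J_j=a_j^{-2}$, and we omit them from now on.

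We have $cw_j\le\EE\eta_j\le w_j$ for some $c>0$, so $\sigma_j^2\le a_j^2w_j^3$. Given $(\zeta,\eta)$, the $\xi_j$ are independent. Each has a density proportional to the normal density times $k(\cdot/w_j)$ or $1-k(\cdot/w_j)$. Therefore
\[
a_j^2J_j\le2+\frac2{w_j^2}\,\EE\Big[\Big(\frac{k'^2}{k}+\frac{k'^2}{1-k}\Big)(\xi_j/w_j)\Big]\le\frac C{w_j},
\]
because the function in parentheses, taken to be $0$ where $k=0$, is bounded and supported in $[-1,1]$. Thus $\sigma_j\sqrt{J_j}\le C_0w_j$, where $C_0$ depends only on $\chi$.

To obtain the bound $c_j$, put $c_j'=\min(1,c_j/C_0)$ and $w_j=c'_j/(1+\sum_{i\le j}c_i')$. The Abel--Dini theorem gives $\sum_jw_j=\infty$ and $\sum_jw_j^2<\infty$, as required.

\medskip\noindent\textbf{2. The sign is visible at every positive time.}
Let $\psi$ be an odd $C^1$ function supported in $[-3,3]$, with $\psi(x)=x$ on $[-2,2]$. Define
\[
\Sigma_N=\sum_{j\le N}\EE\eta_j,\qquad T_N(x)=\frac1{\Sigma_N}\sum_{j\le N}\psi\Big(\frac{\ip{x,e_j}}{a_jw_j}\Big).
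\]
Since $\eta_j=1$ forces $|\xi_j|<w_j$, for $0\le s\le1$ we have
\[
\Sigma_N\,T_N(X_0+sX_1)=\sum_{j\le N}\psi(\xi_j/w_j)+s\zeta\sum_{j\le N}\eta_j .
\]
The two sums have means $0$ and $\Sigma_N$, and variances at most $C\Sigma_N$. As $\Sigma_N\to\infty$, it follows that $T_N(X_0+sX_1)\to s\zeta$ in $L^2$.

Let $Z$ be a marginal preserving solution. For $0<s\le1$, the sequence $T_N(\tilde Z_s)$ is then Cauchy in $L^2$. Its limit has the form $s\zeta_s$, where $\zeta_s$ is a function of $\tilde Z_s$ and
\begin{equation}\label{eq:joint}
(\tilde Z_s,\zeta_s)\overset d=(X_0+sX_1,\zeta).
\end{equation}

\medskip\noindent\textbf{3. The sign cannot change.}
By \eqref{eq:hull}, the map $s\mapsto\ip{\tilde Z_s,e_j}/(a_jw_j)$ is $1$-Lipschitz. So the $j$th term of $T_N(\tilde Z_s)$ vanishes for all $s\in[0,1]$ unless $|\ip{Z_0,e_j}|\le4a_jw_j$. These events are independent and have probabilities at most $Cw_j$. For large $N$, the number of $j\le N$ for which they occur has $L^2$ norm at most $C\Sigma_N$. Letting $N\to\infty$ gives $\|s\zeta_s-s'\zeta_{s'}\|_2\le C|s-s'|$, and hence
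\[
\PP(\zeta_s\ne\zeta_{s'})\le C^2(s-s')^2/(s+s')^2 .
\]
Summing over finer and finer partitions of $[s,1]$ shows that $\zeta_s=\zeta_1$ almost surely. Now let $s\to0$ in \eqref{eq:joint}. We obtain $(Z_0,\zeta_1)\overset d=(X_0,\zeta)$. Thus $\zeta_1$, a function of the path, is a fair sign independent of $Z_0$. So $Z$ is not deterministic.
\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:l2}]
Write $X_1=\zeta h$ and $h_j=\ip{h,e_j}/a_j$, so that $\sum_jh_j^2=\infty$. For large $n$, the functionals
\[
T_n(x)=\Big(\sum_{j\le n}h_j^2\Big)^{-1}\sum_{j\le n}h_j\,a_j^{-1}\ip{x,e_j}
\]
satisfy $T_n(h)=1$, and $T_n(X_0)\to0$ in $L^2$. Choose a subsequence along which the convergence is almost sure. Let $T(x)$ be the limit along this subsequence, or $0$ if there is none.

Let $Z$ be a marginal preserving solution. By \eqref{eq:hull}, $\tilde Z_1=Z_0+\zeta'h$ for a real random variable $\zeta'$. Apply the map $x\mapsto(x-T(x)h,\,T(x))$ to the identity $\tilde Z_1\overset d=X_0+\zeta h$. This gives $(Z_0,\zeta')\overset d=(X_0,\zeta)$. Given $X_0$, each value of $\zeta$ has probability at least $2^{-B}$, since the whole data batch may have that sign. So $\zeta'$ is not a function of $Z_0$.
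\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Index an orthonormal family $(e_w)$ by the nonempty finite binary words. Let $\omega$ be a sequence of independent fair bits, with prefixes $\omega|n$, and put $X_1=\sum_{n\ge1}n^{-1}e_{\omega|n}$. This is a continuous function of $\omega$, so its law has compact support.

Fix $x\in\cH$. We have $\EE\sum_n2^n\ip{x,e_{\omega|n}}^2\le\|x\|^2$. Hence, almost surely, $|\ip{x,e_{\omega|n}}|\le2^{-n/2}$ for all large $n$.

Fix $s_0>0$. Consider the set of $s\ge s_0$ such that $|\ip{x,e_w}-s/n|\le2^{-n/2}$ for some word $w$ of length $n$. For large $n$, such a word has $\ip{x,e_w}\ge s_0/(2n)$, so there are at most $4n^2\|x\|^2/s_0^2$ of them. Each accounts for an interval of length $2n2^{-n/2}$. The Lebesgue measures of these sets are thus summable in $n$, and the Borel--Cantelli lemma applies.

It follows that for almost every $s>0$, almost surely and for all large $n$, the prefix $\omega|n$ is the only word $w$ of length $n$ with
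\[
|\ip{x+sX_1,e_w}-s/n|\le2^{-n/2}.
\]
This rule recovers $\omega$ from $x+sX_1$ without knowledge of $x$. Integrate over $x\sim\mu_0$. By Fubini's theorem, $(X_0,X_1)$ is almost surely a Borel function of $X_t$ for almost every $t$. Therefore $v(t,X_t)=X_1-X_0$, and $\XX$ is itself a marginal preserving solution. It is not deterministic, because $X_1$ is nonconstant and independent of $X_0$.
\end{proof}

\end{document}
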